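\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\IntC}{\operatorname{Int}\mathcal C}

\begin{document}

\title{Dimension-Free Settling-Time Bounds for Barrier-Compatible Value Functions of Fully Actuated Systems With Four or More States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent inverse-optimal design obtains safety, fixed-time convergence and input constraint satisfaction from one value function that obeys a feasibility inequality. This paper asks how much time is lost by insisting on such a function. We consider fully actuated systems with $n\ge4$ states, box input constraints, a safe set diffeomorphic to a closed ball, and a drift that uses at most a fraction $\theta<1$ of the input range. Suppose that some safe controller, possibly time-varying or dynamic, settles by time $T$ along trajectories that depend continuously on the initial state. We prove that a feasible value function then meets every deadline above $13T(1+\theta)/(1-\theta)$. The factor $13$ improves to $7$ for $n\ge14$. If only $k$-parameter families of initial states can be steered continuously in time $T$, where $k\ge1$ and $n\ge3k+2$, the factor is $2\lfloor(n-1)/k\rfloor+1$. Driftless examples require the factor $2\lfloor(n-1)/(k+1)\rfloor+1$, so for driftless systems the bound is exact for infinitely many pairs $(n,k)$.
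\end{abstract}

\begin{IEEEkeywords}
Fixed-time stability, safety-critical control, input constraints, inverse optimal control, converse Lyapunov theorems, quantitative topology.
\end{IEEEkeywords}

\section{Introduction}

Safety-critical systems must often meet a deadline with limited actuators. Vu~\cite{Vu} encodes these requirements in a value function $V$ that blows up at the boundary of the safe set and is made to obey the fixed-time law $\dot V=-aV^\gamma-bV^\nu$ of~\cite{Polyakov}. When a pointwise feasibility inequality holds, \cite[Thm.~1]{Vu} gives a bounded feedback that enforces this law and minimizes the Hamiltonian of an explicit cost.

The function $V$ is an input to that design, and it determines the deadline. It is therefore natural to ask for the shortest deadline over all feasible $V$, and to compare it with what other controllers achieve. One might expect a large loss. The trajectories of a time-varying or dynamic controller may cross each other freely. A value function needs a whole nested family of invariant sets, with no critical point between the origin and the boundary. We show that for fully actuated systems on ball-like safe sets of dimension at least four, the loss is bounded independently of the dimension and of the geometry.

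\subsection{Related Work and Motivation}

Mestres and Cort\'es~\cite{MC} proved converse theorems for joint safety and stability certificates. Meng and Liu~\cite{ML} characterized control Lyapunov--barrier functions through a Zubov equation, and Wang and Krsti\'c~\cite{WK} constructed them from a Lyapunov function and a barrier. These results concern existence rather than the best deadline. Gadginmath \emph{et al.}~\cite{GAP} related recovery time to input bounds, but for a given barrier.

The closest quantitative results are geometric. Irie~\cite[Thm.~2.7]{Irie} showed that each compact subset of an open Riemannian manifold admits a function whose gradient has norm at least one there and whose oscillation is at most a dimensional constant times the inner radius. That function obeys no boundary condition, so its sublevel sets need not shrink to a point. For value functions, no bound in terms of distances alone is possible. This follows from examples of Frankel and Katz~\cite{FK}; see Remark~\ref{rem:zero}.

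Gromov~\cite{Gromov} and Nabutovsky and Rotman~\cite{NR} shortened families of paths, with bounds that are linear in the number of parameters. In~\cite{NR} the bounds depend on how short loops contract. The resulting paths may intersect, so they do not define a state feedback. Chambers \emph{et al.}~\cite{CCMOR} made families of short closed curves disjoint without increasing their length, but only on surfaces. We know of no earlier comparison between the best certified deadline and the best continuous one, even with a constant that depends on the dimension.

\subsection{Contribution of the Paper}

Under Assumptions~\ref{as:ball} and~\ref{as:act}, Theorem~\ref{thm:upper} gives such a comparison for every $n\ge4$, with a constant independent of $n$. It also shows that one-parameter families of initial states already determine the best deadline up to a factor linear in $n$. Theorem~\ref{thm:lower} gives lower bounds for driftless systems. For these systems, Corollary~\ref{cor:sharp} identifies the exact worst-case factor in infinitely many cases.

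The proof borrows three ideas. Pushing paths onto a skeleton and then collapsing it comes from~\cite{Gromov}. Stretching along the join coordinates of a triangulation is standard in engulfing~\cite{Stallings}. Combining a fine triangulation with a diffeomorphism that gathers its vertices appears in~\cite{Irie}. The new step is to transport a whole cone over a skeleton by diffeomorphisms, while counting exactly what each trajectory pays.

\noindent\textit{Notation:} $B$ is the open unit ball of $\R^n$, $\bar B$ is its closure, and $S$ is its boundary. The Euclidean norm is $|\cdot|$, and $[v]=v/|v|$. We write $s_+=\max\{s,0\}$. Smooth means $C^\infty$. Convergence of curves means uniform convergence after monotone reparametrization. General position, parametric transversality and isotopy extension are used as in~\cite{Hirsch}.

\section{Problem Formulation and Geometric Reduction}

\subsection{Problem Formulation}

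Consider the system
\begin{equation}
\dot x=f(x)+g(x)u,\qquad u\in\mathbb U,
\label{eq:plant}
\end{equation}
where $x\in\R^n$ and $\mathbb U=\{u\in\R^m:|u_j|<\bar u_j\}$. The maps $f$ and $g$ are locally Lipschitz, and $f(0)=0$.

\begin{assumption}[Ball-like safe set]\label{as:ball}
The safe set $\C$ is the image of a smooth embedding $\bar B\to\R^n$, and $0\in\IntC$.
\end{assumption}

\begin{assumption}[Full actuation]\label{as:act}
There is $\theta\in[0,1)$ such that $\operatorname{rank}g(x)=n$ and $f(x)\in\theta\,g(x)\overline{\mathbb U}$ for all $x\in\C$.
\end{assumption}

\begin{definition}[Certificate]\label{def:cert}
Let $a,b>0$ and $\frac12<\gamma<1<\nu$. A certificate is a positive-definite $V\in C^1(\IntC)$ that tends to infinity at $\partial\C$ and satisfies, for $x\ne0$,
\begin{equation}
\big|\nabla V^\top f+aV^\gamma+bV^\nu\big|<\sum_{j=1}^m\bar u_j\big|(g^\top\nabla V)_j\big|.
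\label{eq:feas}
\end{equation}
Its deadline is $\tau(\infty)$, where $\tau(v)=\int_0^v(as^\gamma+bs^\nu)^{-1}ds$. The infimum of the deadlines over all $V,a,b,\gamma,\nu$ is denoted by $T^*$.
\end{definition}

Inequality~\eqref{eq:feas} is the feasibility hypothesis of~\cite[Thm.~1]{Vu}. The feedback of that theorem settles from $x$ at time $\tau(V(x))$, so the deadline is exactly its worst-case settling time.

\begin{definition}[Steering time of families]\label{def:Tk}
For $k\ge0$, let $T_k$ be the infimum of the times $T$ with the following property. For every compact polyhedron $P$ of dimension at most $k$, every continuous map $P\to\IntC$ is the initial value $\Gamma(\cdot,0)$ of a continuous map $\Gamma:P\times[0,T]\to\IntC$ such that each $\Gamma(p,\cdot)$ is a trajectory of~\eqref{eq:plant} ending at $0$. Put $T_\infty=\sup_kT_k$.
\end{definition}

Thus $T_0$ is the worst-case minimum time, and $T_0\le T_1\le\dots\le T_\infty$. Suppose that a controller of any kind brings every state of $\IntC$ safely to rest at $0$ by time $T$, along trajectories that depend continuously on the initial state. Then $T_\infty\le T$. The problem is to bound $T^*$ in terms of $T_k$ or $T_\infty$.

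\subsection{Reduction to the Length of Rays}

These quantities are invariant under changes of coordinates that fix $0$, so we take $\C=\bar B$. Define
\[
F(x,v)=\min\big\{\max_j|u_j|/\bar u_j:\ g(x)u=v\big\}.
\]
This is a norm in $v$ that depends continuously on $x$. We omit $x$ when it is clear. The dual norm $F^*(\nabla V)$ is the right side of~\eqref{eq:feas}, and $F(f)\le\theta$. Speed, length $\ell$, distance $d$ and diameter refer to $F$ unless stated otherwise. The distance $d$ is comparable to the Euclidean distance.

\begin{definition}[Polar chart]
A polar chart is a bi-Lipschitz homeomorphism $\Phi$ of $\bar B$ that fixes $0$, is a diffeomorphism away from $0$, and makes $(y,r)\mapsto\Phi(ry)$ smooth on $S\times[0,1]$. Its rays are the curves $r\mapsto\Phi(ry)$. Let $L^*$ be the infimum, over all polar charts, of the length of the longest ray.
\end{definition}

\begin{lemma}[Certificates and rays]\label{lem:red}
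One has $T_\infty\le T^*\le L^*/(1-\theta)$. Moreover, for any exponents $\gamma,\nu$ as in Definition~\ref{def:cert}, every deadline above $L^*/(1-\theta)$ is met by a certificate that is smooth away from $0$ and yields a continuous feedback. One such $V$ serves for all drifts that satisfy Assumption~\ref{as:act} with the given $\theta$.
\end{lemma}

\begin{proof}
Let $V$ be a certificate. By~\eqref{eq:feas} and a partition of unity, there is a smooth $\mathbb U$-valued feedback on $B\setminus\{0\}$ with
\begin{equation}
\tfrac{d}{dt}\tau(V)<-1.
\label{eq:clock}
\end{equation}
Its solutions are unique, stay in compact sublevel sets, and reach $0$ before time $\tau(\infty)$. Let them rest there. Since $V$ is nonincreasing, they depend continuously on the initial state also at and after arrival. Hence $T_\infty\le T^*$.

Now let all rays of $\Phi$ be shorter than $L$. Choose a smooth function $\mu(y,r)>F(\partial_r\Phi(ry))$ on $S\times[0,1]$ with $\int_0^1\mu\,dr=L$ for every $y$. Set $U_0(\Phi(ry))=\int_0^r\mu$. Then $U_0$ is Lipschitz, is comparable to $|x|$, equals $L$ on $S$, and satisfies $F^*(\nabla U_0)>1$ away from $0$. For $\varepsilon>0$ put
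\[
U=(U_0+\varepsilon U_0^{2-2\gamma})/(1-\theta).
\]
Choose $a,b$ so that $\tau(\infty)$ is the boundary value of $U$, and set $V=\tau^{-1}(U)$. Then $\nabla V=(aV^\gamma+bV^\nu)\nabla U$, so
\[
aV^\gamma+bV^\nu<(1-\theta)F^*(\nabla V).
\]
Together with $|\nabla V^\top f|\le\theta F^*(\nabla V)$, this gives~\eqref{eq:feas}.

Near $0$, the function $V$ is comparable to $|x|^2$ and $\nabla V=O(|x|)$, so $V$ is $C^1$. The ratio of the two sides of~\eqref{eq:feas} is at most $F(f)+1/F^*(\nabla U)$, which tends to zero at the origin. By~\cite[Lemma~4]{Vu}, this makes the feedback continuous there. Finally, $L$ can be taken close to $L^*$ and $\varepsilon$ close to zero.
\end{proof}

\begin{remark}[Topology of the safe set]
The first part of the proof shows that a certificate exists only if $\IntC$ is contractible. In particular, isolated obstacles are excluded; see~\cite{MC} for this known obstruction.
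\end{remark}

\section{Construction of Polar Charts With Short Rays}

We first rearrange the rays so that they run near a $k$-dimensional cone, apart from about $n/k$ short jumps. We then drag the cone close to the origin along the trajectories of Definition~\ref{def:Tk}. Travel along the cone becomes free, while each jump is stretched by the dragging distance at both of its ends.

Dragging also creates small oscillations. We ignore them at first by using the truncated length
\[
\ell_\delta(c)=\sup\sum_i\big(d(c(t_{i-1}),c(t_i))-\delta\big)_+,
\]
where $\delta>0$ and the supremum is over partitions of the parameter interval of the curve $c$. We also write $\ell_0=\ell$.

For $\delta>0$, the functional $\ell_\delta$ vanishes on curves of diameter at most $\delta$. It is subadditive under concatenation up to an error $\delta$ per junction. It is continuous under convergence of curves, because equicontinuity bounds the number of nonzero terms.

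\subsection{Staircase Approximation of Rays}

Fix $k\ge1$ and put $q=\lfloor(n-1)/k\rfloor$. Triangulate $S$ by radially projecting a fine iterated barycentric subdivision of the boundary of a simplex around $0$. The last subdivision labels the vertices by $0,\dots,n-1$, with each label occurring once in each maximal simplex. A vertex with label $l$ is given the weight $\lfloor l/k\rfloor$.

For $0\le i\le q$, let $K_i$ be the union of the simplices whose vertices all have weight $i$. These sets are disjoint and have dimension at most $k-1$. Each $y\in S$ can be written as $[\sum_i\beta_ix_i]$, where the points $x_i\in K_i$ lie in a common simplex and $\beta$ is a probability vector. Define the flow
\[
\varphi_t(y)=\Big[\sum_{i=0}^q e^{it}\beta_ix_i\Big].
\]
Its generator is the tangential part of a continuous piecewise linear vector field, so it is Lipschitz.

A nonconstant orbit runs from $x_i$ to $x_j$, where $i<j$ are the extreme indices in the support of $\beta$. It meets $\bigcup_lK_l$ only at these endpoints. A \emph{broken orbit} is a concatenation of one or more such orbits within a closed simplex. Along an orbit, the partial sums of the normalized coefficients are monotone. Hence the lengths of broken orbits tend to zero with the mesh.

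Fix $r_1\in(0,1)$ and define the cone
\[
W=\{rx:\ x\in\textstyle\bigcup_iK_i,\ 0\le r\le r_1\}.
\]
It is homeomorphic to a polyhedron and is a finite union of smooth open cells of dimension at most $k$. We use three kinds of curves, each contained in the cone over one closed simplex.
\begin{itemize}
\item A \emph{link of type $(i,j)$} is a broken orbit from $K_i$ to $K_j$, multiplied by a radius $r\in[0,r_1]$.
\item An \emph{entry of type $j$} begins with an initial piece, which runs radially from some $y\in S$ to $r_1y$ and then follows $r_1\varphi_t(y)$ for $0\le t\le\infty$. It may continue along a link, and it ends in $r_1K_j$.
\item A \emph{staircase} runs from $S$ to $0$. It consists of an entry followed alternately by inward radial segments in $W$ and by links.
\end{itemize}
Entries and links are called \emph{connectors}. The connectors of a staircase have types $j_0,(j_0,j_1),(j_1,j_2),\dots$ with $j_0<j_1<\dots\le q$.

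\begin{lemma}[Staircase limits]\label{lem:stair}
Every sequence of connectors of one type has a subsequence converging to a connector of that type. Moreover, let $\Phi$ be a polar chart, $\delta\ge0$ and $\varepsilon>0$. Then some polar chart has all its rays satisfying
\[
\ell_\delta\le\sup_\sigma\ell_\delta(\Phi\circ\sigma)+\varepsilon,
\]
where $\sigma$ ranges over the staircases.
\end{lemma}

\begin{proof}
Take a sequence of orbits or forward half-orbits. Pass to a subsequence on which the simplex and the support of $\beta$ are fixed and the $x_i$ converge. Consider the times at which two nonzero terms $e^{it}\beta_i$ are equal, together with the time $0$ for half-orbits. We may assume that their differences converge in $[-\infty,\infty]$, so that they form finitely many clusters.

On a window of fixed length around each cluster, a subsequence converges in $C^1$ to a piece of a possibly constant orbit. Between the windows one term dominates, so the curve stays near one $x_i$. By monotonicity of the partial sums, its length there is uniformly small when the windows are long. The limit is therefore a concatenation of orbits with the limiting endpoints, starting with a half-orbit in the second case. This proves the first assertion.

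Choose a smooth function $A$ on $[0,1]$ that vanishes on $[r_1,1]$ and has $A'<0$ on $[0,r_1)$. Put
\[
H_\lambda(ry)=r\varphi_{\lambda A(r)}(y).
\]
Apply the preceding analysis to any sequence of rays of $H_\lambda$ with $\lambda\to\infty$. The radius at time $t$ is $A^{-1}(t/\lambda)\in[0,r_1]$. Along a subsequence it tends to a constant on each window, and to $r_1$ on the first window. At every other radius below $r_1$, the direction tends to some $x_i$. Hence the rays converge to a staircase $\sigma$. For $\delta>0$, the truncated lengths of their images under $\Phi$ converge to $\ell_\delta(\Phi\circ\sigma)$.

For $\delta=0$, split the velocity into its radial and angular parts. By dominated convergence, the radial contribution tends to the length of the radial parts of $\Phi\circ\sigma$. The angular contribution tends to the length of the remaining parts, by the $C^1$ convergence on windows and the estimate between them. Windows at radius zero contribute nothing, since $\Phi$ is Lipschitz. So the upper limit of the lengths is at most $\ell(\Phi\circ\sigma)$.

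Consequently, for large $\lambda$, all rays of $\Phi\circ H_\lambda$ satisfy the bound with $\varepsilon/2$. Fix such a $\lambda$ and replace the generator of $\varphi$ by a uniformly close smooth field. By Gronwall's inequality, the rays change uniformly little in $C^1$. The resulting map is a polar chart.
\end{proof}

\subsection{Transport of the Cone}

\begin{lemma}[Ambient isotopy with bounded speed]\label{lem:iso}
Let $n\ge2k+2$, $T>(1+\theta)T_k$ and $\delta>0$. There is a smooth compactly supported isotopy $\psi_s$ of $B$, $0\le s\le T$, starting at the identity, such that every point of $W$ moves with speed less than $1$, $\psi_T(0)=0$, and $\psi_T(W)$ has diameter less than $\delta$.
\end{lemma}

\begin{proof}
Trajectories of~\eqref{eq:plant} have speed at most $1+\theta$. Apply Definition~\ref{def:Tk} to $W$ and rescale time. This gives $\Gamma:W\times[0,T]\to B$ with $\Gamma(w,0)=w$, $\Gamma(w,T)=0$, and speed bounded by a constant less than $1$.

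We may assume that $\Gamma$ is smooth. Indeed, mollify in $s$, interpolate in $w$ with a fine partition of unity, and restore the end values by a small correction affine in $s$. The strict speed bound survives because $F$ is continuous and convex in the velocity.

It suffices to approximate $\Gamma$ by an ambient isotopy, uniformly on $W$ together with the $s$-derivative, and exactly at $w=0$. We use induction over the skeleta $W^j$, starting with $W^{-1}=\emptyset$ and the constant isotopy. Suppose that $\psi$ has error less than $\eta$ on $W^{j-1}$, and hence on a neighborhood of it. Let $M$ be the union of the open $j$-cells. Choose a compactly supported smooth $\chi:M\to[0,1]$ equal to $1$ outside that neighborhood. Then $\Gamma'=(1-\chi)\psi+\chi\Gamma$ has error less than $\eta$ on $M$.

The maps $\psi_s^{-1}\circ\Gamma'(\cdot,s)$ form a homotopy of the inclusion of $M$ that is stationary outside a compact set. Since $2j+1<n$, an arbitrarily small perturbation turns it into a compactly supported isotopy of embeddings into $B\setminus W^{j-1}$. For $j=0$, we leave the path of the origin unperturbed. Extend this isotopy to an ambient isotopy $\psi'_s$ with compact support in $B\setminus W^{j-1}$. Then $\psi_s\circ\psi_s'$ has error less than $\eta$ on $W^j$.
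\end{proof}

The isotopy $\psi$ is uncontrolled away from $W$. The next lemma replaces it by many short moves, each supported very close to the moving cone.

\begin{lemma}[Truncated length bound]\label{lem:coarse}
Put $\omega=2$ if $n\ge3k+2$, and $\omega=4$ if $(n,k)=(4,1)$. In either case, for all $T>(1+\theta)T_k$ and $\delta>0$, some polar chart has all its rays satisfying
\[
\ell_\delta\le(\omega q+1)T+2n\delta.
\]
\end{lemma}

\begin{proof}
Choose the mesh and $r_1$ so that all connectors have length at most $\delta$, and take $\psi$ from Lemma~\ref{lem:iso}. Define the charge of a connector $\kappa$ by $N(\kappa)=\omega(j-i)$ for a link of type $(i,j)$, and $N(\kappa)=\omega j+1$ for an entry of type $j$. The charges along a staircase sum to at most $\omega q+1$.

Divide $[0,T]$ into equal steps of length $\Delta\le\delta/4$. We claim that, for each division time $s$ and each $\eta>0$, there is a diffeomorphism $\Psi$ of $\bar B$ with $\Psi=\psi_s$ on $W$ and
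\begin{equation}
\ell_\delta(\Psi\circ\kappa)\le N(\kappa)s+\eta
\label{eq:ind}
\end{equation}
for all connectors $\kappa$. The identity works for $s=0$. Assume~\eqref{eq:ind} at time $s$, and put
\[
\Sigma=\{\psi_t(w):\ w\in W,\ s\le t\le s+\Delta\}.
\]
This compact set is covered by finitely many smooth images of manifolds of dimension at most $k+1$.

\emph{Step 1: General position.}
Let $\rho\ge0$ be a smooth function on $\bar B$ that vanishes exactly on $W\cup S$. Replace $\Psi$ by $\Psi+\rho P$, where $P$ is a polynomial map of fixed high degree with small coefficients. The new map is a diffeomorphism of $\bar B$ and is unchanged on $W$. By the compactness in Lemma~\ref{lem:stair}, it satisfies~\eqref{eq:ind} with $2\eta$.

Call a point of a connector a \emph{hit} if it lies outside $W$ and is mapped into $\Sigma$. The orbits from $K_i$ to $K_j$, at all positive radii, lie in open simplicial cones of dimension at most $(j-i+1)k$. Hence the $h$-tuples of distinct points on one such orbit depend on at most $D+h$ parameters, where $D=(j-i+1)k-1$. The same holds, with $i=0$, for initial pieces of entries that end in $r_1K_j$, because $y$ then lies in a simplex of dimension at most $D$.

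The $h$-tuples in $\Sigma$ depend on at most $h(k+1)$ parameters. Varying $P$ moves the images of $h$ distinct points outside $W\cup S$ independently. By parametric transversality, for almost every $P$ no such piece has $h$ hits when $D+h+h(k+1)<hn$. For such a $P$, the number $h$ of hits on any one piece satisfies
\begin{equation}
h(n-k-2)\le(j-i+1)k-1.
\label{eq:hits}
\end{equation}
This gives $2h\le j-i$ if $n\ge3k+2$, and $h\le j-i$ if $(n,k)=(4,1)$.

Now count all points of a connector that are mapped into $\Sigma$, counting endpoints once and interior points twice. An orbit contributes $2+2h\le\omega(j-i)$. An initial piece contributes $1+2h\le\omega j+1$. These counts add under concatenation, so the count for $\kappa$ is at most $N(\kappa)$.

\emph{Step 2: One move.}
The time-dependent generator of $\psi$ has speed less than $1$ near the compact set $\{(\psi_t(w),t):w\in W,\ s\le t\le s+\Delta\}$. Multiply it by a cutoff with values in $[0,1]$ that equals $1$ on this set and is supported in its $\varepsilon$-neighborhood. Let $G_\varepsilon$ be the resulting flow from time $s$ to time $s+\Delta$. For small $\varepsilon$, it moves every point by at most $\Delta$. Its support shrinks to $\Sigma$, and $G_\varepsilon\circ\Psi=\psi_{s+\Delta}$ on $W$.

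We show that, for small $\varepsilon$ and all connectors $\kappa$,
\begin{equation}
\ell_\delta(G_\varepsilon\circ\Psi\circ\kappa)\le\ell_\delta(\Psi\circ\kappa)+N(\kappa)\Delta.
\label{eq:step}
\end{equation}
Suppose that this fails for $\varepsilon_l\to0$ and connectors $\kappa_l$. We may assume that the $\kappa_l$ have one type and converge to a connector $\kappa$ of that type. If $\kappa$ is constant, the left side of~\eqref{eq:step} is eventually zero, a contradiction.

Otherwise, the parameters at which $\Psi\circ\kappa$ lies in $\Sigma$ form finitely many points or intervals of constancy. Enclose them in disjoint relatively open intervals on which $\Psi\circ\kappa$ has diameter less than $\delta/2$. For large $l$, the curve $\Psi\circ\kappa_l$ is moved only on these intervals. On each of them, the moved curve has diameter at most $\delta/2+2\Delta\le\delta$.

Consider any sum in the definition of $\ell_\delta$ for the moved curve. A term with both endpoints in the same interval vanishes. Any other term grows by at most $\Delta$ for each endpoint that lies in an interval. Each interval affects at most two such terms, and at most one if it contains an endpoint of the curve. By Step~1, the sum grows by at most $N(\kappa)\Delta$. This contradiction proves~\eqref{eq:step}. Since $\eta$ was arbitrary, the induction is complete.

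\emph{Step 3: Conclusion.}
At $s=T$, the map $\Psi$ fixes $0$ and is thus a polar chart. It sends every segment in $W$ to a curve of diameter less than $\delta$. A staircase has at most $q+1$ connectors and $2q+1\le2n-1$ junctions. Hence
\[
\ell_\delta(\Psi\circ\sigma)\le(\omega q+1)T+(q+1)\eta+(2n-1)\delta.
\]
Take $\eta$ small and apply Lemma~\ref{lem:stair}.
\end{proof}

\subsection{Removal of Small Oscillations}

\begin{lemma}[Straightening]\label{lem:straight}
Let $n\ge4$. There is a constant $c_0$, depending only on $n$ and $F$, with the following property. If $0<\delta\le1/16$ and all rays of some polar chart satisfy $\ell_\delta\le L$, then
\[
L^*\le\frac{1+\sqrt\delta}{1-2\sqrt\delta}\,L+c_0\sqrt\delta.
\]
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\section{Settling-Time Bounds and Their Sharpness}

\subsection{Upper Bounds}

\begin{theorem}[Best certified deadline]\label{thm:upper}
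Let Assumptions~\ref{as:ball} and~\ref{as:act} hold, and put $\varkappa=(1+\theta)/(1-\theta)$.
\begin{enumerate}
\item If $k\ge1$ and $n\ge3k+2$, then
\[
T_k\le T^*\le\varkappa\Big(2\Big\lfloor\frac{n-1}{k}\Big\rfloor+1\Big)T_k.
\]
\item If $n=4$, then $T_1\le T^*\le13\varkappa T_1$.
\item If $n\ge4$, then $T_\infty\le T^*\le13\varkappa T_\infty$. The factor $13$ can be replaced by $9$ for $n\ge8$ and by $7$ for $n\ge14$.
\end{enumerate}
Every deadline above one of these upper bounds is met by a certificate with the additional properties listed in Lemma~\ref{lem:red}.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:coarse} and~\ref{lem:straight}, and let $\delta\to0$ and $T\downarrow(1+\theta)T_k$. This gives
\[
L^*\le(\omega q+1)(1+\theta)T_k.
\]
Lemma~\ref{lem:red} now yields the first two statements and the final assertion. For the third statement with $n\ge5$, take $k=\lfloor(n-2)/3\rfloor$. Then $n-1\le3k+3$, so $q\le3+\lfloor3/k\rfloor$. Thus $2q+1$ is at most $13$ for $k\ge1$, at most $9$ for $k\ge2$, and at most $7$ for $k\ge4$.
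\end{proof}

\subsection{Worst-Case Examples}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $1\le k\le n-2$, $p=\lfloor(n-1)/(k+1)\rfloor$ and $\eta>0$. There is a system $\dot x=g(x)u$, $|u_j|<1$, on a round ball in $\R^n$, with $g$ smooth, square and invertible, such that $T_k\le1+\eta$ and $T^*\ge2p+1$.
\end{theorem}

\begin{proof}
We construct $p$ linked submanifolds that a $k$-parameter family can avoid, but that some closed-loop trajectory must visit. We then make each visit slow.

\emph{Step 1: The submanifolds.}
Write points of $\R^{n+1}$ as $(t_1,y_1,\dots,y_p,z)$, where $t_1\in\R$ and $y_i\in\R^{k+1}$. The block $z$ has at least one coordinate. Define recursively
\[
G_i=(t_i,y_i)\in\R^{k+2},\qquad t_{i+1}=|G_i|-4^{-i}.
\]
Where $G_j=0$, downward induction gives $\frac23 4^{-i}\le|G_i|\le\frac43 4^{-i}$ for $i<j$. Hence the zero sets are disjoint, and $G_j$ is a smooth submersion along its own zero set. That set is the product of a compact manifold within distance $1/2$ of the origin and a nonzero linear space. It therefore meets the unit sphere $S^n$ transversally, in a closed submanifold $Z_j$ of codimension $k+2$.

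Put $\pi_i=[G_i]:S^n\setminus Z_i\to S^{k+1}$. Let $\mathbb T\subset Z_p$ be the set on which $z$ is a positive multiple of its first basis vector. The same downward recursion shows that
\begin{equation}
(\pi_1,\dots,\pi_{p-1}):\mathbb T\to(S^{k+1})^{p-1}
\label{eq:torus}
\end{equation}
is a homeomorphism. Project stereographically so that $Z=\bigcup_jZ_j$ lies in $\R^n\setminus\{0\}$. Let $\C$ be a ball centered at $0$ with $Z$ in its interior.

\emph{Step 2: The system.}
Choose disjoint thin tubular neighborhoods of $Z_1,\dots,Z_p$ and $\partial\C$, away from $0$. In each of them, let $\chi$ decrease smoothly from $1$ to $0$ with the distance to the core, and let $\chi=0$ elsewhere. For $\varepsilon>0$, define
\[
e_j=\tanh(n\,\partial_j\chi/\varepsilon),\qquad g^{-1}=\varepsilon I+e\,\nabla\chi^\top.
\]
This matrix is invertible because $e^\top\nabla\chi\ge0$. The inequality $s\tanh s\ge|s|-1$ gives $\varepsilon+e^\top\nabla\chi\ge\|\nabla\chi\|_1$. Also,
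\[
\nabla\chi^\top g^{-1}v=(\varepsilon+e^\top\nabla\chi)\,\nabla\chi^\top v.
\]
Since $F(v)=\|g^{-1}v\|_\infty$, it follows that
\begin{equation}
|\nabla\chi^\top v|\le F(v)\le|\nabla\chi^\top v|+\varepsilon|v|.
\label{eq:sandwich}
\end{equation}

\emph{Step 3: Families are fast.}
A family of dimension at most $k$ can be moved off $Z$ in arbitrarily short time, by general position. Next, push it out of the tubular neighborhoods along normal segments. By~\eqref{eq:sandwich}, this takes time $1+O(\varepsilon)$.

The complement $M_0$ of the open neighborhoods is a compact deformation retract of $\IntC\setminus Z$. It is $k$-connected, since $Z$ has codimension $k+2$. Fix a smooth triangulation of $M_0$ and a piecewise linear contraction of its $k$-skeleton to $0$ within $M_0$. Simplicial approximation followed by this contraction moves any $k$-dimensional family in $M_0$ to $0$, in unit time and with Euclidean speed bounded independently of the family and of $\varepsilon$. By~\eqref{eq:sandwich}, the system can perform this motion in time $O(\varepsilon)$. Thus $T_k\le1+\eta$ for small $\varepsilon$.

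\emph{Step 4: Certificates are slow.}
Take any certificate and the closed loop~\eqref{eq:clock}. For $i<p$, let $O_i$ be the open set of points of $\mathbb T$ whose trajectory avoids $Z_i$. The trajectories give a null-homotopy of $\pi_i$ on $O_i$. If the sets $O_i$ covered $\mathbb T$, the cup product of the pullbacks of the fundamental cohomology class of $S^{k+1}$ under the $\pi_i$ would vanish. This contradicts~\eqref{eq:torus}. Hence some trajectory starts in $Z_p$ and meets every $Z_i$.

Extend this trajectory backward. By~\eqref{eq:clock}, it approaches $\partial\C$, and its total duration is at most $\tau(\infty)$. Along it, $\chi$ first falls from $1$ to $0$. For each $Z_i$, it then rises to $1$ and returns to $0$. The total variation of $\chi$ is therefore at least $2p+1$, while $|\dot\chi|\le1$ by~\eqref{eq:sandwich}. Hence $\tau(\infty)\ge2p+1$.
\end{proof}

\begin{corollary}[Exact constants]\label{cor:sharp}
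Let $c(n,k)$ be the supremum of $T^*/T_k$ over driftless systems with $n$ states that satisfy Assumptions~\ref{as:ball} and~\ref{as:act}. For $k\ge1$ and $n\ge3k+2$,
\[
2\Big\lfloor\frac{n-1}{k+1}\Big\rfloor+1\le c(n,k)\le2\Big\lfloor\frac{n-1}{k}\Big\rfloor+1.
\]
In particular, $c(n,k)=2q+1$ whenever an integer $q\ge3$ satisfies $q(k+1)<n\le(q+1)k$. For example, $c(k^2,k)=2k-1$ for every $k\ge4$.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:upper} and~\ref{thm:lower} with $\theta=0$. In the stated range, $n\ge3k+2$ holds and both integer parts equal $q$.
\end{proof}

\begin{remark}[The minimum time gives no bound]\label{rem:zero}
The restriction $k\ge1$ is necessary. Frankel and Katz~\cite{FK} constructed Riemannian $2$-discs of uniformly bounded diameter and boundary length, in which contracting the boundary requires arbitrarily long loops. Let $G$ be the product of such a metric with a Euclidean metric, restricted to $\bar B$. Take $f=0$, $g=G^{-1/2}$ and $\bar u_j=1$. Then $T_0$ stays bounded.

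Suppose that a circle close to the boundary of the disc is steered continuously to $0$ in time $T$. Project the trajectories to the disc. The loops formed by a fixed trajectory, a growing arc of the circle, and the trajectory from the end of that arc give a contraction through loops of length at most $2\sqrt nT+O(1)$. Hence $T_1$ is unbounded, and $c(n,0)=\infty$ for all $n\ge2$.
\end{remark}

\section{Conclusion}

For fully actuated systems with at least four states, a ball-like safe set and a fixed actuation margin, the best barrier-compatible value function is within a dimension-free factor of every controller with continuous trajectories. For driftless systems, the factor relative to $k$-parameter families has order $n/k$ when $k\ge1$ and $n\ge3k+2$, and it is known exactly in infinitely many cases.

The results give no bound on the derivatives of $V$ or on the size of a critic network that represents it. The upper bounds do not cover two or three states, or underactuated systems. The best constant relative to $T_\infty$ also remains open, since Theorem~\ref{thm:lower} concerns only $k\le n-2$.

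\appendix[Proof of Lemma~\ref{lem:straight}]

Let $\Phi$ be the given chart and put $\alpha=\sqrt\delta$. Constants in $O(\alpha)$ depend only on $n$ and $F$. We use staircases with $k=1$, so $W$ consists of the segments $[0,r_1]v$ through the vertices $v$. Choose the mesh and $0<r_0<r_1<1$ so that the following hold.
\begin{itemize}
\item The images under $\Phi$ of all connectors and of all segments $[0,r_0]y$ have length at most $\delta$.
\item $d(\Phi(ry),\Phi(ry'))\le\delta/2$ whenever $y$ and $y'$ lie in a common simplex.
\end{itemize}
We shorten the finitely many curves $r\mapsto\Phi(rv)$ and show that this costs each connector only $O(\alpha)$.

\emph{Step 1: Short replacements.}
For each vertex $v$, subdivide $[r_0,r_1]$ by successively marking the first radius at which $\Phi(rv)$ has distance $\alpha$ from the previously marked point. Replace each subarc, including the last incomplete one, by a path in $B$ with the same endpoints and length less than $\alpha(1+\alpha)$. Parametrize the result as a smooth curve $z_v$ with the same marks. Then $d(z_v(r),\Phi(rv))\le3\alpha$.

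A staircase has at most $n$ radial segments in $W$. They lie over vertices of one simplex and have nonoverlapping ranges of radii. Fix $y$ in that simplex. Each complete marked interval inside one of these ranges contributes at least $\alpha-2\delta$ to the truncated length of the ray through $y$. There are therefore at most $L/(\alpha-2\delta)$ such intervals. The total length of the curves $z_v$ over these ranges is at most
\begin{equation}
\alpha(1+\alpha)\Big(\frac{L}{\alpha-2\delta}+2n\Big)=\frac{1+\alpha}{1-2\alpha}L+O(\alpha).
\label{eq:wires}
\end{equation}

\emph{Step 2: Embedded strips.}
Consider the maps
\[
(r,s)\mapsto(1-s)\Phi(rv)+s\,z_v(r)
\]
on $R=[r_0,r_1]\times[-\eta,1+\eta]$, with $\eta>0$ small. Their tracks, obtained by fixing $r$, have length $O(\alpha)$. Make a $C^1$-small perturbation, fixed on $s=0$, to a generic immersion of the disjoint union of the rectangles that meets $\Phi(W)$ only at $s=0$. For $n\ge5$ this is an embedding.

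For $n=4$ there are finitely many transverse double points. Generically, their preimages lie on distinct tracks and off the lines $s=0,1$. Remove each by a finger move~\cite[Ch.~1]{FQ}, which pushes a small disc of one sheet along the track of the other sheet and past its edge. Use a displacement that decreases with the distance from the center of the disc. Each track then runs out and back along at most one thin finger. The tracks still have length $O(\alpha)$, and the lines $s=0,1$ are unchanged.

Pull the strips back by $\Phi$ and thicken them. This gives embeddings $E_v(r,s,\xi)$ of a neighborhood of $R\times\{0\}\subset\R^2\times\R^{n-2}$ into $B\setminus\{0\}$, with disjoint images and $E_v(r,0,0)=rv$.

\emph{Step 3: Bounded local complexity.}
Approximate each $E_v$ in $C^1$ by a tensor-product cubic spline on a fine grid, and add $rv-E_v(r,0,0)$ to restore the last identity. Then add $sP_v(r,s)$, where $P_v$ is a small generic polynomial map of degree at most $n$. The preceding properties persist, with $C^1$ embeddings in place of smooth ones.

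Put $\Sigma=\bigcup_vE_v(R\times\{0\})$. The polynomials $P_v$ move any $n$ distinct points with $s\ne0$ independently. Orbits at all radii, and initial pieces of entries, depend on at most $n-1$ parameters. Since $(n-1)+n+2n<n^2$, the count leading to~\eqref{eq:hits} shows that each of them meets $\Sigma\setminus W$ in fewer than $n$ points. Thus every connector meets $\Sigma$ in at most $n^2$ points.

Choose a $C^1$ diffeomorphism $\vartheta$ of $\R$ that is the identity outside $(-\eta,1+\eta)$ and has $\vartheta(0)=1$. Choose a nonincreasing $C^1$ function $\zeta$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Both can be piecewise polynomial, with degrees and numbers of pieces bounded by absolute constants. Define
\begin{align*}
\chi_\varepsilon(r,\xi)&=\zeta\big(\varepsilon^{-2}(|\xi|^2+\operatorname{dist}(r,[r_0,r_1])^2)\big),\\
J_\varepsilon(r,s,\xi)&=\big(r,\ s+\chi_\varepsilon(r,\xi)(\vartheta(s)-s),\ \xi\big).
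\end{align*}
Let $G_\varepsilon$ equal $E_v\circ J_\varepsilon\circ E_v^{-1}$ on the image of each $E_v$, and the identity elsewhere. For small $\varepsilon$, this is a $C^1$ diffeomorphism whose support shrinks to $\Sigma$.

\emph{Step 4: Length estimates.}
On $[r_0,r_1]$, the curve $\Phi(G_\varepsilon(rv))=\Phi(E_v(r,1,0))$ is as close to $z_v$ in $C^1$ as we wish. On $[0,r_0]$, its length is $O(\alpha)$ for small $\varepsilon$, because it runs once along a curve close to a track. So the images of the radial segments of any staircase obey the bound~\eqref{eq:wires}.

We claim that
\begin{equation}
\limsup_{\varepsilon\to0}\ \sup_\kappa\ \ell(\Phi\circ G_\varepsilon\circ\kappa)=O(\alpha),
\label{eq:conn}
\end{equation}
where $\kappa$ ranges over the connectors. By Lemma~\ref{lem:stair}, it suffices to consider $\varepsilon_l\to0$ and $\kappa_l\to\kappa$. Surround each of the at most $n^2$ points of $\kappa\cap\Sigma$ by a set $E_v(Q)$, where $Q$ is a small cube meeting at most $2^n$ grid cells. For large $l$, the connector $\kappa_l$ is moved only inside these sets. The rest of its image has length at most $\delta$.

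A nonconstant connector is a simple curve. Using $e^t$ as a parameter shows that it is semialgebraic, with complexity bounded in terms of $n$. Hence
\[
Y_l=J_{\varepsilon_l}\big(Q\cap E_v^{-1}(\kappa_l)\big)
\]
is a semialgebraic set of dimension at most one, whose complexity is also bounded in terms of $n$. The number of components of a semialgebraic set is bounded in terms of its complexity~\cite{BCR}. Thus each coordinate takes all but finitely many of its values at most $c_n$ times on $Y_l$, where $c_n$ depends only on $n$. By the area formula,
\[
\ell(\Phi(E_v(Y_l)))\le c_n\int\sup_{r,\xi}F\big(\partial_s(\Phi\circ E_v)\big)\,ds+c'\operatorname{diam}Q.
\]
Here $(r,\xi)$ ranges over the projection of $Q$, the integral is over $[-\eta,1+\eta]$, and $c'$ is independent of $Q$ and $l$. As $Q$ shrinks, the right side tends to $c_n$ times the length of a track. This proves~\eqref{eq:conn}.

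Fix a small $\varepsilon$ and approximate $G_\varepsilon$ in $C^1$ by a smooth diffeomorphism $G$ with compact support in $B\setminus\{0\}$. Staircases have uniformly bounded Euclidean length, so this changes the lengths of their images uniformly little. Each staircase $\sigma$ has at most $n$ connectors. By~\eqref{eq:wires} and~\eqref{eq:conn},
\[
\ell(\Phi\circ G\circ\sigma)\le\frac{1+\alpha}{1-2\alpha}L+O(\alpha).
\]
Lemma~\ref{lem:stair}, applied to the polar chart $\Phi\circ G$ and the ordinary length, completes the proof.\hfill$\square$

\end{document}
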